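# Resource Allocation in Multi-armed Bandit Exploration: Matching the Planner with Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification when pulls share a divisible resource and a batch of $m$ pulls takes time $\lambda(m)$, for a known concave function $\lambda$. Thananjeyan et al. (2021a) compare algorithms with a planner who knows the gaps. Their guarantee exceeds the planner's time by a factor that grows with the number of arms $n$, and their lower bound requires $\lambda$ to grow linearly. We remove both limitations. First, we give an algorithm whose time is within a universal constant of the planner's, for every $\lambda$. Its expected time can be smaller than the planner's by an unbounded factor. Second, we prove a lower bound for every $\lambda$, every Gaussian instance and every asynchronous algorithm. The bounds agree except for a $\log\log n$ factor on the confidence-independent term and the additive iterated-logarithm cost of the two-armed problem. Neither can be removed in general.

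## 1 Introduction

In best-arm identification (BAI), an agent samples $n$ reward distributions to find the one with the largest mean. When samples come from simulations on a cluster, the relevant cost is elapsed time. Large batches use the cluster efficiently, while small batches allow poor arms to be dropped early.

Thananjeyan et al. (2021a) model this trade-off with a concave scaling function $\lambda$. They define a dynamic program $\mathcal T_2(\{z_i\})$ for the time of a planner who knows that the arm of rank $i$ needs $z_i$ pulls, but not which arm has which rank. Let $\Delta_i$ denote the gaps. With probability $1-\delta$, their algorithm, Adaptive Parallel Racing (APR), finds the best arm in time

$$\frac{4\beta^{3+4\sqrt{\log_\beta n}}}{\beta-1}\;\mathcal T_2(\{\bar N_i\}),\qquad \bar N_i=1+\Big\lfloor 64\Delta_i^{-2}\log\Big(\tfrac2\omega\log_2\tfrac{192}{\Delta_i^2\omega}\Big)\Big\rfloor, \tag{1}$$

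where $\omega=\sqrt{\delta/(6n)}$ and $\beta\in(1,n]$ is a parameter. The leading factor is $2^{\Theta(\sqrt{\log n})}$ for fixed $\beta$, and it is $\Omega(\log n)$ however $\beta$ is tuned.

**Our contributions** are stated in terms of $T^\star=\mathcal T_2(\{\Delta_i^{-2}\})$, $H=\sum_{i\ge2}\Delta_i^{-2}$ and $\Gamma=\Delta_2^{-2}\log\log(e^e/\Delta_2)$. First, we propose Lookahead Parallel Racing (LPR), which replaces the leading factor in (1) by a universal constant. With another setting of its one tuning parameter, its expected time is

$$O\big(T^\star\log\log(8n)+\lambda(H\log(1/\delta))+\lambda(\Gamma)\big). \tag{2}$$

Second, we prove the lower bound $\Omega\big(T^\star+\lambda(H\log(1/\delta))\big)$ for every concave $\lambda$. Third, we deduce upper and lower bounds on the deadline needed in the fixed deadline setting. Our constants are large, and we have not optimized them.

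### Related work

The closest work is Thananjeyan et al. (2021a), and we know of no later improvement for general $\lambda$. Other models of parallel BAI fix the batch size (Jun et al., 2016) or count rounds and samples separately (Agarwal et al., 2017; Thananjeyan et al., 2021b; Jin et al., 2025; Tuynman and Degenne, 2025).

The case $\lambda(m)=m$ is sequential BAI. There, (2) follows from Chen and Li (2015), and sharper bounds follow from the resolution of the gap-entropy conjecture (Aronow et al., 2026; see also Yao et al., 2026). We claim no improvement for linear $\lambda$.

We borrow several ideas from this literature:

- Finding a candidate and then verifying it follows Karnin (2016).
- Resampling a small top fraction of the arms follows Agarwal et al. (2017).
- Our probe extends the fraction test of Chen and Li (2015).
- Our correctness proof uses the observation that an error requires discarding nearly all near-optimal arms (Chen et al., 2017; Aronow et al., 2026).
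- Our lower bound starts from the arm-swapping argument of Simchowitz et al. (2017) and the change of measure in Kaufmann et al. (2016).

The new ingredients are the planning of batches from a probe, the analysis that joins these plans at constant loss, and the conversion of the swapping argument into a bound on elapsed time.

## 2 Description of the Environment

There are $n\ge2$ arms with independent 1-sub-Gaussian rewards and means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_n\ge0$. The algorithm does not know the ordering. Put $\Delta_i=\mu_1-\mu_i$.

The known function $\lambda:\mathbb R_+\to\mathbb R_+$ is increasing, concave and onto, with $\lambda(0)=0$. A pull given a fraction $\alpha\in(0,1]$ of the resource holds it without interruption for time $\lambda(1/\alpha)$ and then reveals its reward. The fractions in use sum to at most one, so a *batch* of $m$ pulls can be run in time $\lambda(m)$. Algorithms may randomize, start pulls asynchronously (finitely many in any bounded interval), and stop while pulls are running.

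An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. Its stopping time is $T$. We write $C,c$ for positive universal constants that may change between occurrences, and put $\ell=\lceil\log_2n\rceil+1$.

## 3 Fixed Confidence Setting

The main challenge is that the right batch size depends on the future. A large batch is wasteful if most arms are about to be eliminated, and a run of small batches is wasteful if they are not. This resembles the parking permit problem, which admits no constant competitive ratio (Meyerson, 2005).

A bandit algorithm, however, can look ahead. By sampling a few random arms deeply, it can forecast how many arms would survive each level of sampling.

Our benchmark is the program of Thananjeyan et al. (2021a), written here with its recursion unrolled. For $z_2\ge\dots\ge z_n>0$ and $z_{n+1}=0$,

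$$\mathcal T_2(\{z_i\})=\min_{n=k_0>k_1>\dots>k_m=1}\ \sum_{a=1}^m\lambda\big(k_{a-1}(z_{k_a+1}-z_{k_{a-1}+1})\big). \tag{3}$$

For $L\ge1$, let $T^\star(L)=\mathcal T_2(\{L\Delta_i^{-2}\})$. Concavity gives $T^\star(L)\le LT^\star$.

### 3.1 An Algorithm for the Fixed Confidence Setting

LPR has three subroutines, which share an error parameter $\eta$. Write $L=\log(1/\eta)$. Each sampling step is one batch of fresh samples.

The first subroutine removes most arms with gap at least $\epsilon$ and estimates their gaps.

**Prune$(S,\epsilon)$**, for $\epsilon\le1$:

1. Pull each arm of $S$ $\lceil2048L\epsilon^{-2}\rceil$ times, obtaining empirical means $X_i$. Let $K$ be the $\lceil\eta|S|\rceil$ arms with the largest $X_i$.
2. Pull each arm of $K$ $\lceil512\epsilon^{-2}\log(2|K|/\eta)\rceil$ times, obtaining means $Y_i$. Set $Y_i=X_i$ for $i\notin K$, and $v=\max_{i\in K}Y_i$.
3. Remove from $S$ each arm with $v-Y_i\ge\epsilon/2$, and record $g_i=v-Y_i$.

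To *prune at depth $x$* is to call Prune with $\epsilon=\sqrt{L/x}$. If $x<L$, the call does nothing.

The second subroutine tries to reduce $s$ arms to about $s^{3/4}$ in time $O(t)$. Its probe reveals the distribution of the means but may miss $\mu_1$. It therefore plans for the smallest value of $\mu_1$ that it can afford.

**Lookahead$(S,s,t)$**, where $\kappa=\lceil s^{3/4}\rceil$ and $10\kappa<|S|\le s$:

1. Put $\rho=\frac16\sqrt{\kappa L/\lambda^{-1}(t)}$. Return if $\rho>1$.
2. *Probe.* Draw $J=\lceil\sqrt s\,L\rceil$ arms uniformly from $S$ with replacement. Pull each draw $\lceil s^{1/4}\rho^{-2}\rceil$ times, obtaining means $Z_1,\dots,Z_J$. Let $\hat F(x)=\frac{|S|}J\#\{j:Z_j>x\}$.
3. A *plan* is a list $\epsilon_1,\dots,\epsilon_m$ of powers of two in $[\rho,1]$, with $1\le m\le\ell$. For $v\in\mathbb R$, put $\hat k_0(v)=|S|$ and $\hat k_a(v)=\hat F(v-2\epsilon_a)+2\kappa$. The plan is *feasible at $v$* if
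$$\hat k_m(v)\le5\kappa\quad\text{and}\quad\sum_{a=1}^m\lambda\big(\hat k_{a-1}(v)L\epsilon_a^{-2}\big)\le360t.$$
Choose the least $v$ with a feasible plan, and one such plan. Return if there is none.
4. For $a=1,\dots,m$: return if the current size exceeds $2\hat k_{a-1}(v)$, and otherwise call Prune$(S,\epsilon_a)$.

Step 3 is well defined because there are finitely many plans, and each is feasible on an empty set or on a half-line $[v_0,\infty)$.

The third subroutine produces a candidate within a time budget.

**Race$(U,\tau,\eta)$**:

1. Let $S$ be a copy of $U$, and put $M=\lambda^{-1}(\tau)$.
2. While $|S|>20^{20}$, set $s=|S|$ and run a *phase*:
   - (a) Prune at depth $w(s)/s$, where $w(s)=\max\{x\in[0,M]:\lambda(x)\le2\lambda(x/s)\}$.
   - (b) For $t=2^{-\ell}\tau,2^{1-\ell}\tau,\dots,\tau$: if $|S|>10\lceil s^{3/4}\rceil$, call Lookahead$(S,s,t)$.
3. While $|S|>1$, prune at depth $4M/|S|$.
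4. Return the survivor $b$ and the estimates $(g_i)_{i\in U\setminus\{b\}}$.

Race aborts rather than exceed time $C_0\tau$ or $3\ell^3$ *calls*, counting prunes and probes. The universal constant $C_0$ is fixed in Lemma 8.

Race's removals are provisional. The main algorithm tests them.

**Algorithm 1: Lookahead Parallel Racing.** The inputs are $0<\delta\le\gamma\le0.15$. Put $\eta_1=(\gamma/\ell)^6$ and $\eta_2=(\gamma/n)^6$. For epochs $r=1,2,\dots$:

1. Put $\tau=2^r\lambda(n)$, $M=\lambda^{-1}(\tau)$, $G=\log(16r^2/\delta)$ and $\theta=\sqrt{G/M}$.
2. Pull each of the $n$ arms $\lceil M/n\rceil$ times. Let $U$ be the arms whose empirical mean is within $6n\theta$ of the largest. Fix $u=|U|$ for this epoch.
3. For $\eta=\eta_1$ and then $\eta=\eta_2$, run the following *pass* if $|U|>1$.
   - (a) Obtain $(b,g)$ from Race$(U,\tau,\eta)$, and let $g_{\min}=\min_i g_i$.
   - (b) End the pass if Race aborted, if $g_{\min}<\theta$, or if $(L+\log\frac1\delta)\sum_i g_i^{-2}>M$.
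   - (c) In one batch, pull $b$ $\lceil512g_{\min}^{-2}(L+G)\rceil$ times and each other $i\in U$ $\lceil512g_i^{-2}(L+\log\frac1\delta+4G/u)\rceil$ times, obtaining means $\hat\mu_i$.
   - (d) Delete from $U$ each $i\ne b$ with $\hat\mu_b-\hat\mu_i>g_i/4$.
4. If $|U|=1$, output its arm.

### 3.2 Upper Bound

**Theorem 1.** *Let $\lambda$ be as in Section 2, let $0<\delta\le\gamma\le0.15$, and put*

$$B=T^\star\big(\log(\ell/\gamma)\big)+\lambda\big(H\log(1/\delta)\big)+\lambda(\Gamma).$$

*Algorithm 1 is $\delta$-correct and satisfies $\mathbb P(T>CB)\le\gamma$ and $\mathbb E[T]\le CB$.*

Taking $\gamma=0.15$ gives (2). Taking $\gamma$ small gives a direct improvement of (1).

**Corollary 2.** *Let $\delta\in(0,1)$, and run Algorithm 1 with both inputs equal to $\delta/8$. With probability at least $1-\delta$, it outputs the best arm in time at most $C\,\mathcal T_2(\{\bar N_i\})$.*

**Example.** Take one best arm and $4^{R-j}$ arms of gap $2^{-j}$ for each $j=1,\dots,R$. Then $n\asymp4^R$ and $H=R4^R$. Let $\lambda(m)=m^{3/4}$ and $\delta=1/n$.

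A stage of (3) that advances through $d\ge1$ gap values costs $\Omega((4^dn)^{3/4})$, while removing one gap class at a time costs $O(n^{3/4})$ per stage. Hence $T^\star\asymp n^{3/4}\log n$. By Lemma 5(d), the planner's time is $\mathcal T_2(\{\bar N_i\})\asymp n^{3/4}\log^{7/4}n$, so the bound (1) is at best of order $n^{3/4}\log^{11/4}n$.

With $\gamma=0.15$, LPR has expected time $O(n^{3/4}\log^{3/2}n)$. Theorem 3 below shows that this order is optimal.

**Proof Sketch.** Within a phase, the probe lets us follow a nearly optimal schedule. The difficulty is that one batch of the planner may span many phases, and we cannot pay for it in each. Above $w(s)$, dividing a batch size by $s$ at least halves its duration, so repeated charges decay rapidly. Step 2(a) of Race disposes of the scales below $w(s)$. The first pass then leaves at most a $1/\ell$ fraction of the suboptimal arms, which pays for a union bound over arms in the second pass. Appendix B gives the proof.

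### 3.3 Lower Bound

Let $\bar T$ be the expected stopping time when the arms are labeled by a uniformly random permutation.

**Theorem 3.** *Let $\lambda$ be as in Section 2 and let $\delta\le0.15$. On every instance with unit-variance Gaussian rewards, every $\delta$-correct algorithm satisfies*

$$\bar T\ge c\,\big(T^\star+\lambda(H\log(1/\delta))\big).$$

*The bound $\bar T\ge cT^\star$ holds even if correctness is required only on relabelings of that instance.*

For each fixed instance and $\lambda$, the term $\lambda(H\log(1/\delta))$ dominates (2) once $\delta$ is small. LPR is then optimal up to a universal constant.

The two extra features of (2) are already necessary for $\lambda(m)=m$, where $T^\star\le2H$ and time is at least the number of observed rewards. For Gaussian arms and $\delta<0.1$, Aronow et al. (2026, Theorem 1.1) show that $\Omega(H\,\mathrm{Ent})$ samples are needed on average over labelings. Here $\mathrm{Ent}$ is the entropy of the shares of $H$ contributed by the dyadic gap classes. For the gaps in our example, $\mathrm{Ent}=\log R\asymp\log\log n$. The cost $\Gamma$ is necessary along a sequence of two-armed instances (Farrell, 1964; Chen and Li, 2015).

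**Comparison to Prior Work.** Thananjeyan et al. (2021a) assume $\lambda(m)\ge\alpha_1m$ for $m\ge1$ and obtain a lower bound of order $\frac{\alpha_1}{\lambda(1)}T^\star\log(1/\delta)$. Theorem 3 recovers this order, since $T^\star\le3\lambda(1)H$. It also covers functions such as $m^q$ with $q<1$, and its constant does not depend on $\lambda$.

## 4 Fixed Deadline Setting

Suppose now that an answer is due at time $T_0$.

**Theorem 4.** *Let $0<\gamma\le0.15$. If $T_0\ge C\,T^\star(\log(\ell/\gamma))$, then Race$([n],T_0/C_0,(\gamma/\ell)^6)$ meets the deadline and returns the best arm with probability at least $1-\gamma$. If $T_0<cT^\star$ and the rewards are unit-variance Gaussian, then every algorithm errs with probability above $0.15$ on some relabeling, even if it knows the multiset of means.*

Thus the deadline needed for error $0.15$ lies between $cT^\star$ and $CT^\star\log\log(8n)$. This partly answers the question of fixed deadline lower bounds raised by Thananjeyan et al. (2021a). Unlike their fixed deadline algorithm, Race takes a target error as input.

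## 5 Summary

Lookahead allows an algorithm to match the planner up to a universal constant, and $T^\star$ is a lower bound for every concave scaling function. For a given nonlinear $\lambda$ and a given instance, it remains open how much of the $\log\log n$ factor is needed.

## A Properties of the Scaling Function $\lambda$

The function $\lambda$ is a continuous bijection, and $\lambda(x)/x$ is nonincreasing. We use the following consequences without comment:

$$\lambda(ax)\le\max(1,a)\lambda(x),\qquad\lambda(x+y)\le\lambda(x)+\lambda(y),\qquad\lambda^{-1}(2t)\ge2\lambda^{-1}(t).$$

We also need a version of (3) that does not reuse samples. Define

$$D_z(s,k)=\min_{s=k_0>\dots>k_m=k}\ \sum_{a=1}^m\lambda(k_{a-1}z_{k_a+1}),$$

with $D_z(s,k)=0$ for $s\le k$, and put $D_z=D_z(n,1)$. We call $k_0,\dots,k_m$ a *chain* and $x_a=z_{k_a+1}$ the *depth* of its stage $a$.

**Lemma 5.**

- (a) *$D_z(s,k)$ is nondecreasing in $z$ and $s$, and nonincreasing in $k$.*
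- (b) *$\lambda(\sum_{i=2}^n z_i)\le D_z$, and $\lambda(iz_i)\le D_z$ for $2\le i\le n$.*
- (c) *Some chain from $s$ to $k$ has at most $\ell$ stages and cost at most $2D_z(s,k)$.*
- (d) *$\mathcal T_2(z)\le D_z\le8\mathcal T_2(z)$.*

*Proof.* (a) Monotonicity in $z$ is immediate. Clipping a chain to a smaller interval and dropping repeated entries increases no stage cost.

(b) If $k_a<i\le k_{a-1}$, then $z_i\le x_a$. This gives the second claim, and subadditivity gives the first.

(c) Merge the stages with the same value of $\lceil\log_2k_{a-1}\rceil$. Each merged stage costs at most twice its last constituent.

(d) The first inequality is immediate. For the second, take an optimal chain for (3), put $x_0=0$, and merge the stages with the same value of $\lceil\log_2x_a\rceil$. A group that starts with stage $a$ has merged cost at most

$$\lambda(2k_{a-1}x_a)\le4\sum_{j\le a:\ x_j>x_a/2}\lambda\big(k_{j-1}(x_j-x_{j-1})\big).$$

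Indeed, these increments sum to at least $x_a/2$, and $k_{j-1}\ge k_{a-1}$. Each $j$ occurs in the sums of at most two groups. ∎

## B Proof of the Upper Bound in the Fixed Confidence Setting

Write $N_S(y)=\#\{i\in S:\Delta_i<y\}$ and $H(S)=\sum_{i\in S\setminus\{1\}}\Delta_i^{-2}$. Since $2\le\ell\le n$, we have $\eta_2\le\eta_1\le1/(24\ell^3)$. We repeatedly use that a mean of $m$ rewards deviates by more than $y$ in a given direction with probability at most $e^{-my^2/2}$.

### B.1 Pruning

An arm is *noisy* in a call of Prune if $|X_i-\mu_i|>\epsilon/16$. This has probability at most $2\eta^4\le\eta^3$. A call with $1\in S$ is *clean* if:

- arm 1 is not noisy;
- at most $\eta^2|S|$ arms are noisy;
- $|Y_i-\mu_i|\le\epsilon/16$ for all $i\in K$.

By Markov's inequality and a union bound, the call is clean with conditional probability at least $1-3\eta$. Calls that do nothing count as clean.

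**Lemma 6.** *Prune$(S,\epsilon)$ takes time at most $C\lambda(|S|L\epsilon^{-2})$. In a clean call:*

- (i) *Arm 1 is kept, and at most $2N_S(\epsilon)-1$ arms are kept.*
- (ii) *Every removed arm has $g_i\ge\Delta_2/2$, and has $g_i\le2\Delta_i$ unless it is noisy.*
- (iii) *Summing over the removed arms, $\sum g_i^{-2}\le4\sum\Delta_i^{-2}+8\eta H(S)$.*

*Proof.* If $|K|\ge2$, then $|K|\log|K|\le2\eta|S|\ell\le2|S|$. So both batches have size $O(|S|L\epsilon^{-2})$.

Suppose the call is clean, and put $a=\epsilon/16$. Either $1\in K$, or $K$ contains a non-noisy arm $j$ with $X_j\ge X_1$, and hence $\mu_j\ge\mu_1-2a$. In both cases $\mu_1-3a\le v\le\mu_1+a$. Thus $v-Y_1\le2a$, and arm 1 is kept.

Call an arm *exceptional* if it is noisy and outside $K$. Every other arm satisfies

$$|v-Y_i-\Delta_i|\le\epsilon/4. \tag{4}$$

Let $K'$ be the set of non-noisy suboptimal arms in $K$. If an exceptional arm exists, then $\eta^2|S|\ge1$, so $|K'|\ge\eta|S|-2\eta^2|S|\ge\eta|S|/2$. There are therefore at most $2\eta|K'|$ exceptional arms. For exceptional $i$ and $j\in K'$, we have $Y_i\le X_j\le\mu_j+a$, so

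$$\Delta_j\le v-Y_i+\epsilon/4. \tag{5}$$

By (4), at most $N_S(\epsilon)$ non-exceptional arms are kept. If an exceptional arm is kept, then (5) gives $|K'|\le N_S(\epsilon)-1$. This proves (i).

For a removed arm, $\epsilon/4\le g_i/2$. If it is not exceptional, (4) gives $g_i/2\le\Delta_i\le2g_i$. If it is exceptional, (5) gives $\Delta_j\le2g_i$ for all $j\in K'$, and hence $g_i^{-2}\le4H(S)/|K'|$. This proves (ii) and (iii). ∎

### B.2 Lookahead

In this subsection and the next, fix a set $U$ containing arm 1 and renumber its arms by rank. Let $D(s,k)=D_z(s,k)$ with $z_i=L\Delta_i^{-2}$.

Consider a probe with $1\in S\subseteq U$. Call it *clean* if, for all $y$,

$$N_S(y-\rho)-2\kappa\le\hat F(\mu_1-y)\le N_S(y+\rho)+2\kappa. \tag{6}$$

By Chebyshev's inequality, $Z_j$ differs from the mean of the drawn arm by more than $\rho$ with probability at most $s^{-1/4}$. The $Z_j$ are i.i.d. Their empirical distribution function therefore has uniform error above $\zeta$ with probability at most $2e^{-2J\zeta^2}$ (Massart, 1990). Taking $\zeta=s^{-1/4}$ and using $|S|s^{-1/4}\le\kappa$ shows that the probe is clean with probability at least $1-2\eta^2$.

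**Lemma 7.** *Lookahead$(S,s,t)$ always takes time at most $Ct$. If its calls are clean and $t\ge D(|S|,\kappa)$, it leaves at most $10\kappa$ arms.*

*Proof.* The probe uses at most $4s^{3/4}L\rho^{-2}\le144\lambda^{-1}(t)$ pulls. Feasibility, the size check in step 4 and Lemma 6 bound the remaining time by $Ct$.

For the second claim, let $S$ denote the input set. The last stage of any chain to $\kappa$ costs at least $\lambda(\kappa z_{\kappa+1})$, so $\Delta_{\kappa+1}\ge6\rho$. Take the chain from Lemma 5(c), and let $\epsilon_a$ be the power of two in $(\Delta_{k_a+1}/6,\Delta_{k_a+1}/3]$. Then $\epsilon_a\in[\rho,1]$ and $L\epsilon_a^{-2}\le36z_{k_a+1}$. By (6),

$$\hat k_a(\mu_1)\le N_S(3\epsilon_a)+4\kappa\le5k_a.$$

This plan is feasible at $\mu_1$, since $2\cdot5\cdot36=360$.

The chosen $v$ is therefore at most $\mu_1$. For the chosen plan, (6) gives $\hat k_a(v)\ge\hat k_a(\mu_1)\ge N_S(\epsilon_a)$. By Lemma 6(i), every size check succeeds, and the final size is at most $2\hat k_m(v)\le10\kappa$. ∎

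### B.3 Racing with a Given Budget

**Lemma 8.** *There is a universal $C_0$ such that the following holds whenever $\tau\ge D(|U|,1)$. On an event $\mathcal C$ of probability at least $1-9\ell^3\eta$, Race does not abort and returns*

$$b=1,\qquad g_{\min}\ge\Delta_2/2,\qquad\sum_i g_i^{-2}\le5H(U).$$

*Moreover, $\mathbb P(\mathcal C\text{ and }g_i>2\Delta_i)\le3\ell^3\eta$ for each $i\ne1$.*

*Proof.* Consider Race without its abort rule, and let $\mathcal C$ be the event that its first $3\ell^3$ calls are clean. A union bound gives the stated probability. We work on $\mathcal C$.

**Number of calls.** Let phase $p$ start with $s_p$ arms. By Lemmas 5(a) and 7, it ends with at most $10\lceil s_p^{3/4}\rceil\le s_p^{4/5}$ arms. So there are at most $\ell$ phases, each with at most $1+(\ell+1)^2$ calls.

Lemma 5(b) gives $iz_i\le M$ for $i\ge2$. In step 3 the depth is therefore at least $L$, and any suboptimal arm with gap below $\epsilon$ has rank less than $|S|/4$. By Lemma 6(i), each call at least halves $|S|$. Step 3 thus makes at most $\min(\ell,87)$ calls and takes time $O(\tau)$.

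There are at most $3\ell^3$ calls in total. The claims about $b$ and $g$ now follow from Lemma 6 and $24\ell^3\eta\le1$. It remains to show that the phases take time $O(\tau)$.

**Charges.** Fix an optimal chain $|U|=k_0>\dots>k_m=1$, with depths $x_a$ and costs $c_a=\lambda(k_{a-1}x_a)$. Then $\sum_a c_a\le\tau$ and $k_{a-1}x_a\le M$.

Put $d_0=0$ and $d_p=w(s_p)/s_p$. Since $w$ is nonincreasing, $d_p$ is nondecreasing. Let $a(p)$ be the first $a$ with $x_a>d_p$, or $m+1$ if there is none. By Lemma 6(i), from the end of step 2(a) of phase $p$ onward,

$$|S|\le2k_{a(p)-1}-1. \tag{7}$$

For $p=0$, this holds from the start. Define

$$e_{p,a}=\begin{cases}\lambda\big(\min(s_p,k_{a-1})\,x_a\big)&\text{if }x_a>d_p\text{ and }s_p\le k_{a-1}^2,\\0&\text{otherwise.}\end{cases}$$

Suppose $e_{p,a}>0$, and put $y=\log k_{a-1}/\log s_p\ge1/2$. We claim that $e_{p,a}\le4\cdot2^{-y}c_a$. This is clear if $y<2$. Otherwise, for each integer $2\le j\le y$, the number $s_p^jx_a$ lies in $(w(s_p),M]$. The definition of $w$ gives $\lambda(s_p^jx_a)>2\lambda(s_p^{j-1}x_a)$. Hence $e_{p,a}\le2^{1-\lfloor y\rfloor}c_a$, which proves the claim.

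For fixed $a$, the value of $y$ grows by a factor of at least $5/4$ per phase. Consequently,

$$\sum_{p,a}e_{p,a}\le C\sum_a c_a\le C\tau. \tag{8}$$

**Time in step 2(b).** Put $\kappa=\lceil s_p^{3/4}\rceil$, and suppose $s'>10\kappa$ arms enter this step. Form a chain that starts at $s'$ and continues with the $k_a$, $a\ge a(p)$, clipped to $[\kappa,s']$.

By (7), each nontrivial stage $a$ of this chain starts with at most $\min(s_p,2k_{a-1})$ arms. It has depth at most $x_a$, and it satisfies $k_{a-1}>\kappa\ge\sqrt{s_p}$. Thus $D(s',\kappa)\le2\sum_a e_{p,a}$.

By Lemma 7, the last budget used is at most $2D(s',\kappa)+2^{-\ell}\tau$. The budgets double, so (8) bounds the total time over all phases by $C\tau$.

**Time in step 2(a).** This step takes time at most $C\lambda(w(s_p))\le2C\lambda(d_p)$. The sequence $\lambda(d_p)$ is nondecreasing and bounded by $\tau$. Its terms with $\lambda(d_p)>2\lambda(d_{p-1})$ therefore sum to at most $2\tau$.

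For any other phase, put $a=a(p-1)$. By (7), $s_p\le2k_{a-1}-1$, so $a\le m$ and $s_p\le k_{a-1}^2$.

- *Case 1: $x_a>d_p$.* Then $\lambda(d_p)\le e_{p,a}$.
- *Case 2: $d_{p-1}<x_a\le d_p$.* Then $\lambda(d_p)\le2\lambda(x_a)\le2c_a$. For each $a$, this case occurs in at most one phase.

Together with (8), these bounds give $\sum_p\lambda(d_p)\le C\tau$.

The total time is thus at most $C_0\tau$ for a universal $C_0$. With this choice, the abort rule is never triggered on $\mathcal C$. ∎

### B.4 Proof of Theorem 1

We add the subscript $r$ when comparing epochs. We have $M_r\ge n$, $M_{r+1}\ge2M_r$ and $G_{r+1}\le\frac43G_r$. Hence

$$\theta_{r+1}^2\le\tfrac23\theta_r^2. \tag{9}$$

**Correctness.** Condition on reaching an epoch, and let $N=N_{[n]}$. Put $P=\{i:\Delta_i<\theta/8\}$ and $h=|P|$.

Except with probability $2ne^{-2nG}\le e^{-G}$, all estimates in step 2 are within $2n\theta$ of their means. In that case $P\subseteq U$ and $u\le N(11n\theta)$. Except with a further probability $2e^{-G}$, each test batch satisfies $|\hat\mu_b-\mu_b|\le g_{\min}/16$.

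Say that a tested arm $i\ne b$ *slips* if $\hat\mu_i<\mu_i-g_i/16$. Given the history before a test batch, slips are independent, and each has probability at most $p=\eta_1\delta e^{-4G/u}$. Summing over assignments of arms to passes, any $j$ specified arms all slip in this epoch with probability at most $(2p)^j$, conditionally on step 2.

Since $g_i\ge\theta$, outside the failure events above an arm of $P$ is deleted only if it slips. A wrong output therefore requires arm 1 to slip, along with all but at most one of the other arms of $P$. This has probability at most

$$\min\big\{2p,\ (4p)^{\max(1,h-1)}\big\}. \tag{10}$$

Call the epoch *regular* if $N(11n\theta)\le2N(\theta/8)$. In a regular epoch, $\max(1,h-1)\ge h/2\ge u/4$, so (10) is at most $e^{-G}$.

By (9), epochs at least $16\ell$ apart have disjoint intervals $[\theta/8,11n\theta]$. The function $N$ can double on at most $\log_2n$ such disjoint intervals. So at most $16\ell^2$ epochs are irregular, and the total error probability is at most

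$$\sum_r4e^{-G_r}+32\ell^2\eta_1\delta\le\frac{\pi^2}{24}\delta+\frac\delta2<\delta.$$

**Time Complexity.** The checks in step 3(b) limit each test batch to $n+3584M$ pulls. So epoch $r$ always takes time at most $C\tau_r$.

Put $L_j=\log(1/\eta_j)$, and note that $L_2\le\ell L_1$. Let $D_1$ be $D_z$ for the full instance with $z_i=L_1\Delta_i^{-2}$. Lemma 5 gives $\lambda(n),\lambda(HL_1)\le D_1\le48B$. Call an epoch *ample* if

$$\tau\ge2D_1,\qquad M\ge5H\big(L_1+\log(1/\delta)\big),\qquad\theta\le\Delta_2/2.$$

We show that an ample epoch stops with conditional probability at least $1-\gamma$. Step 2 keeps arm 1 except with probability $e^{-G}\le\gamma/16$. Assume that it does.

*First pass.* Lemma 8 applies to $U$ by Lemma 5(a). On $\mathcal C$, the checks in step 3(b) succeed. Let $\mathcal E$ be the event that $\mathcal C$ holds and $|\hat\mu_1-\mu_1|\le g_{\min}/16$. On $\mathcal E$, a suboptimal arm $i$ is deleted unless $g_i>2\Delta_i$ or $\hat\mu_i>\mu_i+g_i/16$. Thus

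$$\mathbb P(\mathcal E^c)\le10\ell^3\eta,\qquad\mathbb P(\mathcal E\text{ and }i\text{ remains})\le4\ell^3\eta. \tag{11}$$

Let $U'$ be the remaining set, with ranks taken in the full instance. For each $1\le j<\ell$, apply Markov's inequality to $|U'\cap\{2,\dots,2^j\}|$ at the threshold $2^{j-1}/\ell$. Outside $\mathcal E^c$ and a further event of probability at most $8\ell^5\eta_1$, we obtain

$$|U'\cap\{2,\dots,k\}|\le(k-1)/\ell\qquad\text{for all }2\le k\le n. \tag{12}$$

*Second pass.* Suppose (12) holds and $|U'|>1$. Summation by parts gives $H(U')\le H/\ell$, so $5H(U')(L_2+\log(1/\delta))\le M$.

Take an optimal chain for $D_1$, and put $k_a'=|U'\cap[k_a]|$. If $k'_{a-1}>k'_a$, then $k'_{a-1}\ge2$, and (12) gives $k'_{a-1}\le2k_{a-1}/\ell$. The depth of this stage for $U'$ is at most $L_2\Delta_{k_a+1}^{-2}\le\ell L_1\Delta_{k_a+1}^{-2}$. So the induced chain costs at most $2D_1\le\tau$.

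Lemma 8 and (11) therefore apply with $\eta=\eta_2$. Only arm 1 remains, except with probability at most $14n^4\eta_2$. The total failure probability of the epoch is at most

$$\gamma/16+18\ell^5\eta_1+14n^4\eta_2\le\gamma.$$

**Putting together the pieces.** Each condition for ampleness persists once it holds. The first two hold as soon as $\tau_r\ge CB$, and $\tau_1\le96B$.

Let $r_1$ be the first epoch satisfying the third condition. By (9), $r_1\le C\log(G_1/\Delta_2)$. Hence $G_{r_1}\Delta_2^{-2}\le C(H\log(1/\delta)+\Gamma)$. If $r_1>1$, then $M_{r_1-1}<4G_{r_1}\Delta_2^{-2}$, so $\tau_{r_1}\le CB$.

The first ample epoch $r^\star$ thus has $\tau_{r^\star}\le CB$. Epoch $r^\star+j$ ends by time $C2^jB$, and the algorithm continues beyond it with probability at most $\gamma^{j+1}$. Since $2\gamma\le0.3$, this proves almost sure stopping and both time bounds. ∎

**Proof of Corollary 2.** We have $\bar N_i\ge\Delta_i^{-2}\big(\log(24n/\delta)+\log\log(e^e/\Delta_i)\big)$. With both inputs equal to $\delta/8$, Lemma 5 bounds each of the three terms of $B$ by $D_{\bar N}\le8\mathcal T_2(\{\bar N_i\})$. Now apply Theorem 1 and a union bound. ∎

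## C Proof of the Lower Bound in the Fixed Confidence Setting

We bound $\bar T$ below by each term of Theorem 3 separately. Assume $\bar T<\infty$. Generate the rewards in advance, letting $X_{i,k}$ be the reward of the $k$-th completed pull of the arm of rank $i$. Simultaneous completions are ordered as the algorithm issued them.

The *price* of a pull with fraction $\alpha$ is $\alpha\lambda(1/\alpha)$. Pulls contained in $[0,t]$ have total price at most $t$.

### C.1 The Scheduling Term

Probabilities in this subsection include the random labeling. Call a pull *short* if its duration is at most $32\bar T$. Let $W_i(t)$ be the total price of the short pulls of arm $i$ started strictly before $t$. All short pulls would finish by time $T+32\bar T$, so

$$\sum_i\mathbb E\,W_i(T)\le33\bar T. \tag{13}$$

For each *level* $v=1,\dots,V=\lfloor\log_2n\rfloor$, let $x_v\ge1$ be the largest power of two with $x_v-1\le\Delta_{2^v}^{-2}/512$. Let $t_v$ be the time at which arm 1 completes its $x_v$-th pull, or $\infty$ if it does not do so by time $T$.

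With $z_i=\Delta_i^{-2}$, define $y_v=D_z(n,2^v-1)-D_z(n,2^{v+1}-1)\ge0$. Then $\sum_v y_v=D_z\ge T^\star$. Appending one stage to a chain shows that, for $b\le a$,

$$\sum_{v=b}^a y_v\le\lambda\big(2^{a+1}\Delta_{2^b}^{-2}\big)\le2048\,\lambda(2^ax_b). \tag{14}$$

**Step 1: other arms cost about as much as the best arm.** Fix $v$ and an arm $j\in(2^{v-1},2^v]$. Let $\phi$ be the involution of the sample space that swaps the labels of arms 1 and $j$, and also swaps their first $x_v-1$ rewards. For every random variable $Q\ge0$,

$$\mathbb E[Q\circ\phi]=\mathbb E[Q\Lambda],\qquad\Lambda=\exp\Big(-\Delta_j\sum_{k<x_v}(X_{1,k}-X_{j,k})\Big).$$

The Kullback–Leibler divergence between the original and swapped laws is $(x_v-1)\Delta_j^2\le1/512$. By Pinsker's inequality, their total variation distance $\mathbb E(1-\Lambda)_+$ is at most $1/32$. In particular, $\mathbb P(\Lambda<1/2)\le1/16$.

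Let $\sigma$ be the first time at which the algorithm stops or one of these two arms completes its $x_v$-th pull. Strictly before $\sigma$, the original and swapped runs see the same rewards under the same labels. Completion times are fixed when pulls start. Hence $\sigma\circ\phi=\sigma$ and $W_j(\sigma)=W_1(\sigma)\circ\phi$.

For $i\in\{1,j\}$, let $E_i$ be the event that arm $i$ completes its $x_v$-th pull at time $\sigma$. Let $E_0$ be the event that neither does. The map $\phi$ exchanges $E_1$ and $E_j$, so $\mathbb P(E_j)\le\mathbb P(E_1)+1/32$.

On $E_0$, both runs output the same label, so at least one is wrong. Thus $\mathbb P(E_0)\le2\delta+1/32$, and it follows that $\mathbb P(E_1)\ge0.31$. By Markov's inequality, the event

$$A_j=E_1\cap\{\Lambda\ge1/2\}\cap\{T\le32\bar T\}$$

has probability at least $1/5$. Moreover,

$$\mathbb E\,W_j(T)\ge\mathbb E[\Lambda W_1(\sigma)]\ge\tfrac12\mathbb E\big[\mathbf 1_{A_j}W_1(t_v)\big]. \tag{15}$$

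Call level $v$ *good* if $A_j$ occurs for at least a tenth of the arms $j\in(2^{v-1},2^v]$. The expected fraction is at least $1/5$, so each level is good with probability at least $1/10$. Summing (15) and using (13) gives

$$\mathbb E\,\Phi\le1320\,\bar T,\qquad\text{where }\Phi=\sum_{v\text{ good}}2^vW_1(t_v). \tag{16}$$

**Step 2: extracting a schedule from a run.** We prove that, on every run,

$$\sum_{v\text{ good}}y_v\le2048\,(T+2\Phi). \tag{17}$$

Assume some level is good. Then $T\le32\bar T$, so every completed pull is short. Consider a completed pull $e$ of arm 1 that starts before $t_v$ for some good $v$. Let $a(e)$ be the largest such $v$, and give $e$ the *weight* $2^{a(e)}\mathrm{price}(e)$. These weights sum to at most $\Phi$.

Let $b$ be the smallest good level. At least $x_b/2$ pulls of arm 1 have completion index in $(x_b/2,x_b]$, and all of them start before $t_b$. Among them choose a pull $e$ of least weight. Let $\alpha$ be its fraction, and put $a=a(e)\ge b$. Then

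$$\lambda(2^ax_b)\le\max(1,\alpha2^ax_b)\,\lambda(1/\alpha)\le\mathrm{duration}(e)+x_b\,\mathrm{weight}(e). \tag{18}$$

The last term is at most twice the total weight of the pulls with index in $(x_b/2,x_b]$.

Mark the levels $b,\dots,a$ as covered, and repeat with the smallest good level $b'>a$. By maximality of $a$, the pull $e$ starts no earlier than $t_{b'}$. This has two consequences:

- The next chosen pull finishes by the time $e$ starts. The chosen durations therefore sum to at most $T$.
- We have $t_{b'}<t_b$, so $x_{b'}\le x_b/2$. The index ranges used are therefore disjoint.

All good levels are eventually covered. Summing (18) and applying (14) proves (17).

Taking expectations in (17) and using (16) gives $T^\star/10\le C\bar T$. We used only that the error probability, averaged over labelings, is at most $0.15$. ∎

### C.2 The Confidence Term

Fix a labeling, and let $n_i$ be the number of completed pulls of arm $i$. Each completed pull has $1/\alpha\le\lambda^{-1}(T)$, and hence price at least $T/\lambda^{-1}(T)$. Their total price is at most $T$, so

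$$T\ge\lambda\Big(\sum_i n_i\Big). \tag{19}$$

Fix $i\ge2$, and put

$$m_i=\frac{\log(1/\delta)}{30\Delta_i^2},\qquad\Lambda_k=\exp\Big(\Delta_i\sum_{j\le k}(X_{i,j}-\mu_i)-\frac{k\Delta_i^2}2\Big).$$

Let $E$ be the event that the output is arm 1. Change the means of arms $i$ and 1 to $\mu_1$ and $\mu_1-\zeta$, for small $\zeta>0$. Arm $i$ is then the unique best arm, so $E$ has probability at most $\delta$ on the new instance.

As $\zeta\to0$, the likelihood ratio of the observed rewards tends to $\Lambda_{n_i}$. Fatou's lemma gives $\mathbb E[\mathbf 1_E\Lambda_{n_i}]\le\delta$. Therefore $\mathbb P(E\text{ and }\Lambda_{n_i}\ge2\delta)\le1/2$.

The process $\Lambda_k^{-2}$ is a submartingale with mean $e^{3k\Delta_i^2}$. By Doob's inequality,

$$\mathbb P\Big(\min_{k\le m_i}\Lambda_k<2\delta\Big)\le4\delta^{1.9}\le0.11.$$

It follows that $\mathbb P(n_i>m_i)\ge1-0.15-0.5-0.11>1/5$.

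Let $m=\sum_{i\ge2}m_i$ and $Q=\sum_{i\ge2}m_i\mathbf 1\{n_i>m_i\}\le m$. By (19) and concavity, $T\ge\lambda(Q)\ge(Q/m)\lambda(m)$. Hence

$$\mathbb E[T]\ge\lambda(m)/5\ge\lambda\big(H\log(1/\delta)\big)/150.$$

Together with Appendix C.1, this proves Theorem 3. ∎

## D Proof of the Bounds in the Fixed Deadline Setting

For $\eta=(\gamma/\ell)^6$, Lemma 5(d) gives $D(n,1)\le48\,T^\star(\log(\ell/\gamma))$. If the constant $C$ in Theorem 4 is at least $48C_0$, then Lemma 8 applies with $\tau=T_0/C_0$. The failure probability is at most $9\ell^3\eta\le\gamma$, and the abort rule enforces the deadline.

Conversely, suppose an algorithm meets the deadline and has error probability at most $0.15$ on every relabeling. Appendix C.1 then gives $T_0\ge\bar T\ge cT^\star$. ∎
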